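\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.2cm,top=2.5cm,bottom=3.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\dd{\,\mathrm{d}}
\def\V{{\mathcal V}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{Brownian motion with resetting boundaries:\\ the slowest possible mixing and ergodic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how slowly Brownian motion in a bounded domain of $\R^d$, $d\ge2$, can forget its starting point when its behavior at the boundary is an arbitrary Markov rule that neither kills nor holds it. Such rules include oblique reflection and non-explosive resetting that depends on the exit point. For the ball we find the exact worst-case total variation distance at every time. It is approached by resetting to two antipodal points. This gives the sharp lower bound for the spectral gap, which is also the sharp bound for the oblique derivative problem.

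For a bounded Lipschitz domain we prove a dichotomy. If all positive superharmonic functions are integrable, then all such rules mix at a common exponential rate. Otherwise some non-explosive resetting rule has no stationary distribution. A simple polygon is of the first kind exactly when all its angles exceed $\pi/2$. The same condition decides whether the ergodic Hamilton--Jacobi--Bellman equation has a bounded solution for every non-explosive resetting rule, when the controlled drift and the reward are bounded and the penalty is dominated by the mean exit time after the reset.
\end{abstract}

\section{Introduction}

A diffusion with resetting boundary moves in a domain until it hits a boundary point $z$, and then restarts from a point with law $\nu_z$. Optimization problems for such processes were considered in \cite{DRR21}. Nikitin \cite{N26} studied their ergodic control on an interval. He derived a Hamilton--Jacobi--Bellman (HJB) equation with non-local boundary conditions and proved that it is solvable when one end resets and the other reflects. The case of two resetting ends, where the reset law depends on the exit point, was left open there.

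This dependence changes the nature of the process. With a single reset law, each reset erases the past. When the law depends on the exit point, the boundary can preserve information about the initial state, and the ergodic cost describes the system only after that information is lost. In dimension $d\ge2$ there is a continuum of exit points, and our question is how long a boundary rule can preserve the information.

For a fixed rule, exponential ergodicity is known under continuity or tightness assumptions on $(\nu_z)$, see \cite{GK02,BP07,BP09,AKK16,GK}. The constants in these results depend on the rule. On an interval, it follows from \cite{BP09,LLR08} that the infimum of the spectral gap of Brownian motion over all pairs of reset laws is the principal Dirichlet eigenvalue. Further results for a single reset law, including results in higher dimensions, are in \cite{KW11,KLPT21}. We know of no earlier determination of the infimum over all resetting rules in a smooth domain of dimension $d\ge2$.

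Two other lines of work are close to ours. In smooth domains, Villemonais \cite{V11} obtained tightness estimates that do not depend on the jump laws, by comparison with a reflected diffusion. Burdzy, Chen, Marshall and Ramanan \cite{BCMR17} showed that the stationary distributions of obliquely reflected Brownian motions in simply connected planar domains are integrable positive harmonic functions, and related their existence to the integrability theorem of \cite{A94}.

We prove three main results. The first is the exact worst-case mixing profile of the ball, at every time and in every dimension $d\ge2$, over all Markov boundary rules that neither kill nor hold the process (Theorem \ref{t:ball}). Its decay rate is a constant $\gamma_d$ that lies below both the Dirichlet and the Neumann eigenvalue and is exponentially small in $d$ (Theorem \ref{t:rate}). The second is a characterization of the bounded Lipschitz domains in which a bound independent of the rule exists (Theorem \ref{t:dich}). The third solves the ergodic drift-control problem in these domains for every non-explosive resetting rule, with no continuity or tightness assumption, for bounded data and under a size condition on the penalty (Theorem \ref{t:hjb}).

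The generators involved are not self-adjoint, and the rules may depend on time, so we do not use spectral methods. Theorem \ref{t:ball} is proved by a first-touching argument for the oscillation, in the spirit of the two-point method of \cite{AC13}. There is no boundary condition to use at the touching point. We replace it by a symmetrization inequality for the Dirichlet heat kernel divided by the ground state. That inequality comes from total positivity \cite{KR80}, in an order suggested by correlation inequalities for multicomponent spins \cite{D76}.

Section \ref{s:pre} contains the definitions. The results for the ball are stated in Section \ref{s:ball} and proved in Section \ref{s:pball}. The results for general domains are stated in Section \ref{s:gen} and proved in Section \ref{s:pgen}.

\section{Preliminaries} \label{s:pre}

Throughout, $d\ge2$ and $D\subset\R^d$ is a bounded connected open set. Under $\PP_x$, the process $W$ is a standard Brownian motion started at $x$, and $\tau$ is its exit time from $D$. We write $K_t$ for the semigroup of $W$ killed at $\tau$, $p_t(x,y)$ for its density, $G:=\int_0^\infty K_t\dd t$ for the Green operator, and
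\[
\theta(x):=G1(x)=\E_x\tau .
\]
The total variation distance is normalized to take values in $[0,1]$. A function is called caloric if it solves $\partial_tv=\frac12\Delta v$.

A {\it resetting rule} is a Borel family $\nu=(\nu_z)_{z\in\partial D}$ of probability measures on $D$. We write $\nu g(z):=\int g\dd\nu_z$. The associated process $Z$ is a Brownian motion between the successive times $T_1<T_2<\dots$ at which it reaches $\partial D$. Given the past strictly before $T_n$, the point $Z(T_n)$ has law $\nu_{Z(T_n-)}$. The rule is {\it non-explosive} if $T_n\to\infty$ a.s. for every starting point.

More generally, an {\it extension} of Brownian motion in $D$ is a family of probability kernels $Q_{s,t}(x,\mathrm dy)$ on $D$, $0\le s\le t$, Borel in $(t,x)$, such that
\begin{equation} \label{def:Q}
Q_{s,t}Q_{t,t'}=Q_{s,t'},\qquad Q_{s,t}\ge K_{t-s}.
\end{equation}
It is {\it homogeneous} if $Q_{s,t}=Q_{t-s}$ depends only on $t-s$. Non-explosive resetting rules, normal reflection and oblique reflection give homogeneous extensions. Rules that vary with time give inhomogeneous ones. Define
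\[
\delta_Q(t):=\sup_{x,y\in D}\|Q_{0,t}(x,\cdot)-Q_{0,t}(y,\cdot)\|_{\mathrm{TV}},\qquad
\Theta_D(t):=\sup_Q\delta_Q(t),
\]
where the last supremum is over all extensions. A time shift of an extension is an extension, so
\begin{equation} \label{e:sub}
\Theta_D(s+t)\le\Theta_D(s)\Theta_D(t).
\end{equation}
The {\it spectral gap} of a homogeneous extension is $\gap Q:=-\lim_{t\to\infty}t^{-1}\log\delta_Q(t)$. If $\delta_Q(t)<1$ for some $t$, then by the contraction principle $Q$ has a unique stationary distribution $\Pi$, and $\|Q_t(x,\cdot)-\Pi\|_{\mathrm{TV}}\le\delta_Q(t)$ for all $t$ and $x$.

\section{Main results for the ball} \label{s:ball}

\subsection{The slowest boundary rule}

Let $D=B$ be the unit ball, let $e_1$ be the first basis vector, and put $B^+:=B\cap\{x_1>0\}$. For $0<r<1$, the {\it antipodal rule} resets the process to $re_1$ from the hemisphere $\{z_1\ge0\}$ and to $-re_1$ from the other hemisphere. Denote this process by $Z^r$ and its semigroup by $Q^r$. Let $\zeta_r$ be the first time at which $Z^r$, started at $re_1$, hits the hyperplane $\{x_1=0\}$.

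\begin{thm} \label{t:ball}
For every $d\ge2$ and every $t\ge0$,
\[
\Theta_B(t)=\lim_{r\uparrow1}\delta_{Q^r}(t)=\lim_{r\uparrow1}\PP(\zeta_r>t).
\]
\end{thm}

Thus one family of two-point resetting rules is extremal among all extensions and at all times.

\subsection{The sharp spectral gap}

Let $\lambda_{\mathrm D}$ be the first Dirichlet eigenvalue and $\lambda_{\mathrm N}$ the first positive Neumann eigenvalue of $-\frac12\Delta$ in $B$. Recall that $\lambda_{\mathrm N}<\lambda_{\mathrm D}$. For $0\le\lambda<\lambda_{\mathrm D}$, put
\[
\Phi_\lambda(x):=\E_x\big[e^{\lambda\tau}\sign W_1(\tau)\big],\qquad N(\lambda):=\partial_1\Phi_\lambda(e_1).
\]
So $\Phi_\lambda$ is the bounded solution of $\frac12\Delta\Phi+\lambda\Phi=0$ with boundary values $\sign z_1$, and $N(\lambda)$ is its normal derivative at the pole.

\begin{thm} \label{t:rate}
The function $N$ has exactly one zero $\gamma_d$ in $[0,\lambda_{\mathrm D})$, and $0<\gamma_d<\lambda_{\mathrm N}$. For all $t\ge0$,
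\begin{equation} \label{e:rate}
e^{-\gamma_dt}\le\Theta_B(t)\le2e^{-\gamma_d(t-1)}.
\end{equation}
Every homogeneous extension in $B$ has $\gap Q\ge\gamma_d$, and $\gap Q^r\to\gamma_d$ as $r\uparrow1$. Moreover,
\[
\gamma_d\sim\sqrt{8d/\pi}\;2^{-d/2},\qquad d\to\infty.
\]
\end{thm}

The same constant is sharp for a classical local boundary condition.

\begin{cor} \label{c:obl}
Let $b$ be a smooth real vector field on $\partial B$ with $b(z)\cdot z>0$. Suppose that $\lambda\in\mathbb C$ and a non-constant $w\in C^2(\overline B;\mathbb C)$ satisfy
\[
-\tfrac12\Delta w=\lambda w\ \text{ in }B,\qquad b\cdot\nabla w=0\ \text{ on }\partial B.
\]
Then $\operatorname{Re}\lambda\ge\gamma_d$. No larger constant is valid for all such $b$.
\end{cor}

\begin{example} \label{x:disk}
In the unit disk, $\gamma_2=k^2/2$, where $k$ is the first positive root of
\begin{equation} \label{e:bessel}
\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\,\frac{kJ_{2j+2}(k)}{J_{2j+1}(k)}=\frac12
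\end{equation}
and $J_n$ are the Bessel functions. Numerically $2\gamma_2\approx2.06$, while $2\lambda_{\mathrm N}\approx3.39$ and $2\lambda_{\mathrm D}\approx5.78$. Also $\int_0^\infty\Theta_B(t)\dd t=\pi-2$. Hence, for every non-explosive resetting rule, every bounded Borel reward $f$, and all $x,y,T$,
\[
\Big|\E_x\int_0^Tf(Z(t))\dd t-\E_y\int_0^Tf(Z(t))\dd t\Big|\le(\pi-2)\osc f,
\]
and the constant $\pi-2$ is the best possible.
\end{example}

\subsection{Auxiliary results}

The first lemma holds in any bounded domain.

\begin{lem} \label{l:dynkin}
Let $F$ be bounded and continuous on $D$, and suppose that $g:=GF\ge0$. Then every extension satisfies
\[
Q_{s,t}\,g\ge g-\int_s^tQ_{s,t'}F\dd t'.
\]
\end{lem}

In the remaining lemmas $D=B$. Let $\psi>0$ be the first Dirichlet eigenfunction. It is radial, strictly decreasing in $|x|$, and comparable to $\rho(x):=1-|x|^2$. Let $\sigma$ be the first time at which $W$ hits $\{x_1=0\}$, and put
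\[
K_t^+q(x):=\E_x[q(W(t));\,t<\tau\wedge\sigma],\qquad x\in B^+.
\]

\begin{lem} \label{l:escape}
Every extension in $B$ satisfies $Q_{s,s+h}\,\rho\ge\frac25\sqrt h-dh$ for $0<h\le1$.
\end{lem}

The next lemma is the symmetrization inequality behind Theorem \ref{t:ball}.

\begin{lem} \label{l:sym}
Let $t\ge0$, $0<r<1$, and $|x|,|y|\le r$. Then
\begin{equation} \label{e:sym1}
\frac{K_t1(x)}{\psi(x)}\le\frac{K_t1(re_1)}{\psi(re_1)}.
\end{equation}
If $\varphi_1,\varphi_2\ge0$ are bounded Borel functions whose sum $q$ is radial, then
\begin{equation} \label{e:sym2}
\frac{K_t\varphi_1(y)}{\psi(y)}+\frac{K_t\varphi_2(x)}{\psi(x)}\ge\frac{(K_t-K_t^+)q(re_1)}{\psi(re_1)}.
\end{equation}
\end{lem}

\section{Main results for general domains} \label{s:gen}

\subsection{A dichotomy}

\begin{cond} \label{cond:S}
Every positive superharmonic function on $D$ is integrable over $D$.
\end{cond}

This is a classical property in potential theory. It holds in smooth domains, and in Lipschitz domains with Lipschitz constant less than $1/\sqrt{d-1}$, see \cite{MS89,A94}.

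\begin{thm} \label{t:dich}
{\rm(a)} If $D$ satisfies Condition \ref{cond:S}, then $\Theta_D(t)\le Ce^{-ct}$, with $C,c>0$ depending only on $D$.

{\rm(b)} If $D$ is Lipschitz and Condition \ref{cond:S} fails, then there is a non-explosive resetting rule, with every $\nu_z$ a point mass, such that
\begin{equation} \label{e:null}
\frac1T\int_0^T\PP_x(Z(t)\in A)\dd t\to0,\qquad T\to\infty,
\end{equation}
for every $x\in D$ and every compact $A\subset D$. This rule has no stationary distribution, and $\Theta_D\equiv1$.
\end{thm}

\begin{example} \label{x:poly}
A simple polygon satisfies Condition \ref{cond:S} if and only if all its interior angles exceed $\pi/2$. Thus part {\rm(a)} applies to the regular pentagon, and part {\rm(b)} applies to the square and to every triangle.
\end{example}

\subsection{Ergodic control with an arbitrary resetting rule}

Fix a non-explosive rule $\nu$ and a compact metric space $U$. Let the drift $\mu:D\times U\to\R^d$ and the reward $f:D\times U\to\R$ be bounded, Borel, and continuous in the second variable. Let the penalty $P:\partial D\to\R$ be Borel and satisfy
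\begin{equation} \label{cond:P}
|P(z)|\le\kappa\,\nu\theta(z),\qquad z\in\partial D,
\end{equation}
for some constant $\kappa$. If the family $(\nu_z)$ is tight in $D$, then every bounded $P$ satisfies \eqref{cond:P}.

As in \cite{N26}, controls are understood in the weak sense. A control consists of a filtered probability space, a Brownian motion $W$ for that filtration, a progressively measurable $U$-valued process $u$, and an adapted process $Z$ that is reset according to $\nu$ and satisfies
\[
\mathrm dZ(t)=\mu(Z(t),u(t))\dd t+\mathrm dW(t)
\]
between resets. Girsanov's theorem removes the drift on bounded time intervals. Its density process is continuous, so it does not change the reset laws. Hence every controlled process is non-explosive. The total reward is
\[
R(T):=\int_0^Tf(Z(t),u(t))\dd t-\sum_{T_n\le T}P(Z(T_n-)).
\]
With $H(x,\xi):=\max_{\eta\in U}(\mu(x,\eta)\cdot\xi+f(x,\eta))$, the HJB equation is
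\begin{equation} \label{e:HJB}
\begin{cases}
\frac12\Delta V+H(x,\nabla V)=\alpha&\text{a.e. in }D,\\
V+P=\nu V&\text{on }\partial D.
\end{cases}
\end{equation}
A {\it solution} is a pair $(\alpha,V)$ with $\alpha\in\R$, $V$ bounded, and $V\in W^{2,q}_{\mathrm{loc}}(D)$ for all $q<\infty$. Since $\nu$ is only measurable, the boundary condition is imposed along Brownian paths: $V(W(t))\to(\nu V-P)(W(\tau))$ a.s. as $t\uparrow\tau$.

\begin{thm} \label{t:hjb}
{\rm(a)} Let $D$ satisfy Condition \ref{cond:S}, and let $\nu,\mu,f,P$ be as above. Then \eqref{e:HJB} has a solution, unique up to adding a constant to $V$, and
\[
\osc V\le C(\|f\|_\infty+\kappa),
\]
where $C$ depends only on $D$ and $\|\mu\|_\infty$. For every starting point and every control,
\[
\limsup_{T\to\infty}\frac{R(T)}T\stackrel{\text{a.s.}}{\le}\alpha .
\]
If $\eta^*(x)$ is a Borel maximizer in $H(x,\nabla V(x))$, then $R(T)/T\to\alpha$ a.s. under the stationary Markov control $u=\eta^*(Z)$. Moreover, $|\sup_u\E_xR(T)-\alpha T|\le\osc V$ for all $x$ and $T$.

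{\rm(b)} If $D$ is Lipschitz and Condition \ref{cond:S} fails, then there are a non-explosive rule and a bounded reward for which \eqref{e:HJB}, with $\mu=0$ and $P=0$, has no solution.
\end{thm}

\begin{rem}
Here the diffusion coefficient is constant and the drift is bounded. Theorem \ref{t:hjb} therefore does not contain the one-dimensional results of \cite{N26}, where both are controlled and satisfy only integrability assumptions.
\end{rem}

\section{Proofs of the results for the ball} \label{s:pball}

\subsection{Proof of Theorem \ref{t:ball}}

Fix $T>0$. The process $Z^r$ stays in $B^+$ before time $\zeta_r$. After that time its law is symmetric under reflection in $\{x_1=0\}$. Therefore
\begin{equation} \label{e:lower}
\Theta_B(T)\ge\delta_{Q^r}(T)\ge Q^r_T(re_1,B^+)-Q^r_T(-re_1,B^+)=\PP(\zeta_r>T).
\end{equation}
It remains to prove that $\Theta_B(T)\le\ell:=\liminf_{r\uparrow1}\PP(\zeta_r>T)$.

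Fix an extension $Q$ and a Borel function $f:B\to[0,1]$. For $0\le t\le T$, put
\[
v(t,\cdot):=Q_{T-t,T}f,\qquad M(t):=\sup_Bv(t,\cdot),\qquad m(t):=\inf_Bv(t,\cdot),\qquad\Omega:=M-m.
\]
The functions $M$ and $-m$ are non-increasing. We have to show that $\Omega(T)\le\ell$.

{\bf A two-point inequality}.
For a continuous function $\beta$, define
\[
\V(t,x):=\E_x\big[\beta(t-\tau\wedge t);\ \tau\wedge t<\sigma\big],\qquad t>0,\ x\in B^+ .
\]
We claim that if $\Omega\le\beta$ on $[0,t]$ and $|x|,|y|\le r$, where $0<r<1$, then
\begin{equation} \label{e:two}
\frac{M(t)-v(t,y)}{\psi(y)}+\frac{v(t,x)-m(t)}{\psi(x)}\ge\frac{\Omega(t)-\V(t,re_1)}{\psi(re_1)} .
\end{equation}

Let $h=t/n$, and let a subscript $j$ denote evaluation at time $t-jh$. The function $q:=1-K_h1$ is radial. By \eqref{def:Q}, we have $v_j=(K_h+\Gamma_j)v_{j+1}$, where $\Gamma_j$ is a non-negative kernel with $\Gamma_j1=q$. Hence
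\[
M_j-v_j=(K_h+\Gamma_j)(M_{j+1}-v_{j+1})-(M_{j+1}-M_j).
\]
Iteration gives
\[
M_0-v_0=\sum_{j=0}^{n-1}K_{jh}\Gamma_j(M_{j+1}-v_{j+1})+K_t(M_n-v_n)-\sum_{j=0}^{n-1}(M_{j+1}-M_j)K_{jh}1 .
\]
The same identity holds with $(-m,-v)$ in place of $(M,v)$. Evaluate the first identity at $y$ and the second at $x$, divide by $\psi(y)$ and $\psi(x)$ respectively, and add.

The functions $\Gamma_j(M_{j+1}-v_{j+1})$ and $\Gamma_j(v_{j+1}-m_{j+1})$ are non-negative with sum $\Omega_{j+1}q$. The functions $M_n-v_n$ and $v_n-m_n$ are non-negative with sum $\Omega_n$. We apply \eqref{e:sym2} to these pairs. Since $M_{j+1}-M_j\ge0$ and $m_j-m_{j+1}\ge0$, we may apply \eqref{e:sym1} to the remaining terms. It follows that $\psi(re_1)$ times the left-hand side of \eqref{e:two} is at least the value at $re_1$ of
\begin{eqnarray*}
&&\sum_{j=0}^{n-1}\Omega_{j+1}(K_{jh}-K^+_{jh})q+\Omega_n(K_t-K_t^+)1-\sum_{j=0}^{n-1}(\Omega_{j+1}-\Omega_j)K_{jh}1\\
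&&\qquad=\ \Omega_0-\sum_{j=0}^{n-1}\Omega_{j+1}K^+_{jh}q-\Omega_nK_t^+1 .
\end{eqnarray*}
The equality uses $K_{jh}q=K_{jh}1-K_{(j+1)h}1$. Finally,
\[
K^+_{jh}q(re_1)=\PP_{re_1}\big(jh<\tau\le(j+1)h,\ \sigma>jh\big).
\]
Bound $\Omega$ by $\beta$ in the subtracted terms and let $n\to\infty$. Since $\PP_{re_1}(\sigma=\tau)=0$, the resulting sum converges to $\V(t,re_1)$. This proves \eqref{e:two}.

{\bf Construction of a barrier}.
Fix $\varepsilon>0$ and a smooth non-increasing function $\chi$ that equals $1+\varepsilon$ on $(-\infty,0]$ and vanishes on $[\varepsilon,\infty)$. Put
\[
\beta_r(t):=\E\chi(t-\zeta_r).
\]
Each derivative of $\beta_r$ is bounded uniformly in $r$. Choose $r_k\uparrow1$ such that $\PP(\zeta_{r_k}>T)\to\ell$ and $\beta_{r_k}$ converges, locally uniformly with all derivatives, to a function $\beta$. Then $\beta=1+\varepsilon$ on $(-\infty,0]$, and $|\beta'|\le L:=\|\chi'\|_\infty$.

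From now on $\V$ is defined with this $\beta$. It is caloric in $(0,\infty)\times B^+$ and smooth up to the open hemisphere, where it equals $\beta(t)$. We claim that
\begin{equation} \label{e:hopf}
\partial_1\V(t,e_1)>0,\qquad t>0.
\end{equation}
For $t\in\R$ and $x\in B^+$, put
\[
\widetilde\V_r(t,x):=\E_x[\beta_r(t-\tau);\,\tau<\sigma]+\E_x[\chi(t-\sigma);\,\sigma<\tau],
\]
and define $\widetilde\V$ in the same way with $\beta$ in place of $\beta_r$. The function $\widetilde\V_r$ is caloric and equals $\beta_r(t)$ on the open hemisphere. The strong Markov property at the first reset gives
\[
\widetilde\V_r(t,re_1)=\beta_r(t)=\widetilde\V_r(t,e_1).
\]
By the boundary Schauder estimates, $\widetilde\V_{r_k}\to\widetilde\V$ in $C^1$ near $(t,e_1)$. Rolle's theorem therefore gives $\partial_1\widetilde\V(t,e_1)=0$. On the other hand, for $t>0$,
\[
(\widetilde\V-\V)(t,x)=\E_x[\chi(t-\sigma);\ \sigma<\tau,\ \sigma\le t].
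\]
This is a positive caloric function that vanishes on the open hemisphere. By Hopf's lemma its outer normal derivative at $e_1$ is negative, which proves \eqref{e:hopf}.

{\bf The first touching time}.
We show that $\Omega<\beta$ on $[0,T]$. Otherwise, let $t:=\inf\{s\in[0,T]\,|\,\Omega(s)\ge\beta(s)\}$. Since $\Omega\le1<\beta(0)$, we have $t>0$. Since $\Omega$ is non-increasing and $\beta$ is continuous, $\Omega(t)=\beta(t)$. Hence, for $0<h<t$,
\begin{equation} \label{e:touch}
\Omega(t-h)-\Omega(t)\le Lh,\qquad\Omega(t-h)\ge\beta(t-h)-Lh .
\end{equation}
In particular, $M(t-h)-M(t)\le Lh$. Therefore the function
\[
Q_{T-t,T-t+h}\big(M(t-h)-v(t-h,\cdot)+h\big)=M(t-h)-v(t,\cdot)+h
\]
is at most $(L+2)h$ at some point. By Lemma \ref{l:escape}, there is $c>0$ such that $Q_{T-t,T-t+h}\psi\ge c\sqrt h$ everywhere, for all small $h$. So, with $C:=(L+2)/c$, there is a point $y_h\in B$ such that
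\[
M(t-h)-v(t-h,y_h)+h\le C\sqrt h\,\psi(y_h).
\]
In the same way, there is a point $x_h\in B$ such that
\[
v(t-h,x_h)-m(t-h)+h\le C\sqrt h\,\psi(x_h).
\]
Define $r_h$ by $\psi(r_he_1)=\sqrt h/C$. Then $|x_h|,|y_h|\le r_h$, and $r_h\to1$ as $h\to0$. Apply \eqref{e:two} at time $t-h$. Using \eqref{e:touch} and $\beta(t-h)=\V(t-h,e_1)$, we obtain
\[
\frac{\V(t-h,e_1)-\V(t-h,r_he_1)}{\psi(r_he_1)}\le(2+L)C\sqrt h .
\]
As $h\to0$, the left-hand side tends to $\partial_1\V(t,e_1)/|\partial_1\psi(e_1)|$. This contradicts \eqref{e:hopf}. Thus
\begin{equation} \label{e:almost}
\Omega(T)\le\beta(T)\le(1+\varepsilon)\liminf_{k\to\infty}\PP(\zeta_{r_k}>T-\varepsilon).
\end{equation}

{\bf Removing the smoothing}.
The time $\zeta_r$ is the sum of two independent terms: the total duration of the excursions that end in a reset, and the duration of the last excursion. The second term has law $\PP_{re_1}(\sigma\in\cdot\,|\,\sigma<\tau)$. The function $(t,x)\mapsto\PP_x(\sigma\le t,\,\sigma<\tau)$ is bounded and caloric in $\R\times B^+$, and it vanishes on the open hemisphere. By the Schauder estimates, its time derivative at $(t,re_1)$ is $O(1-r)$, uniformly in $t$ and in $r\ge1/2$. By Hopf's lemma, $\PP_{re_1}(\sigma<\tau)$ is at least a positive multiple of $1-r$.

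Hence the variables $\zeta_r$, $r\ge1/2$, have densities bounded by one constant $C'$. Now \eqref{e:almost} gives $\Omega(T)\le(1+\varepsilon)(\ell+C'\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.

\subsection{Proof of Lemma \ref{l:sym}}

For $t=0$, inequality \eqref{e:sym1} is the monotonicity of $\psi$, and the right-hand side of \eqref{e:sym2} is zero. Let $t>0$ and $k(x,w):=p_t(x,w)/\psi(x)$.

A non-negative function $F$ on a product of totally ordered sets is {\it log-supermodular} if $F(\xi\vee\xi')F(\xi\wedge\xi')\ge F(\xi)F(\xi')$ for all $\xi,\xi'$. Products and pointwise limits preserve this property. So does integration over some of the variables with respect to a product measure \cite[Sec.~3]{KR80}.

{\bf Radial monotonicity}.
For $n\ge1$, let $b^{(n)}_s(a,a')$ be the average of the Gaussian kernel $(2\pi s)^{-n/2}e^{-|\xi-\xi'|^2/2s}$ over $\xi,\xi'\in\R^n$ with $|\xi|=a$ and $|\xi'|=a'$. Then
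\[
b^{(n)}_s(a,a')=e^{-(a^2+a'^2)/2s}\sum_{j\ge0}c_j(aa')^{2j},\qquad c_j=c_j(n,s)>0.
\]
The logarithm of the sum is a convex function of $\log a+\log a'$. So $b^{(n)}_s$ is log-supermodular on $[0,\infty)^2$.

The kernel $p_t(x,w)$ is the limit, as $l=2^i\to\infty$, of the integral of a product of $l$ Gaussian kernels with time step $t/l$ over $l-1$ intermediate points of $B$. Using polar coordinates, we see that the average $\bar p(a,a')$ of $p_t(x,w)$ over $|x|=a$, $|w|=a'$ is log-supermodular.

Consequently, the laws of $|w|$ under the probability measures $e^{\lambda_{\mathrm D}t}k(x,w)\psi(w)\dd w$ increase with $|x|$ in the likelihood ratio order. Integrating the radially increasing function $1/\psi$ gives \eqref{e:sym1}. Also,
\begin{equation} \label{e:mon0}
\frac1{k(ae_1,0)}=e^{\lambda_{\mathrm D}t}\int_B\frac{\bar p(a,|w|)}{\bar p(a,0)}\,\psi(w)\dd w\quad\text{is non-decreasing in }a .
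\end{equation}

{\bf Monotonicity on the opposite half-ball}.
We prove that
\begin{equation} \label{e:mon}
a\mapsto k(ae_1,w)\ \text{ is non-increasing on }[0,1)\text{ whenever }w_1\le0 .
\end{equation}
Write $x=(x_1,\hat x)$ and use the coordinates $a=|x_1|$, $c=|\hat x|$. Give $a$ its usual order and $c$ the {\it reversed} order. The Gaussian kernel, averaged over the points with given coordinates, is $b^{(1)}_s(a,a')\,b^{(d-1)}_s(c,c')$. It is log-supermodular, because reversing both variables of the second factor preserves this property.

The indicator of the ball $\{a^2+c^2<1\}$ is log-supermodular as well. Indeed, if $(a,c)$ and $(a',c')$ lie in this set, then so do $(\max(a,a'),\min(c,c'))$ and $(\min(a,a'),\max(c,c'))$.

The same approximation now shows that the averaged kernel $p_t$ is log-supermodular in $(a,c,a',c')$. When $c=0$ and $a'=0$, averaging has no effect, by symmetry. So for $0\le a<\tilde a<1$ and $w_1=0$,
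\[
p_t(\tilde ae_1,0)\,p_t(ae_1,w)\ge p_t(ae_1,0)\,p_t(\tilde ae_1,w).
\]
Thus $k(ae_1,w)/k(ae_1,0)$ is non-increasing in $a$. Together with \eqref{e:mon0}, this proves \eqref{e:mon} for $w_1=0$. For $w_1<0$ and $a>0$, the symmetry of $p_t$ and the strong Markov property give
\[
k(ae_1,w)=\E_w\Big[\frac{p_{t-\sigma}(ae_1,W(\sigma))}{\psi(ae_1)};\ \sigma<t\wedge\tau\Big].
\]
The integrand is non-increasing in $a$ by the case just proved. This gives \eqref{e:mon}, with $a=0$ included by continuity.

{\bf Rearrangement}.
The left-hand side of \eqref{e:sym2} is at least
\begin{equation} \label{e:overlap}
\int_Bq(w)\min\big(k(x,w),k(y,w)\big)\dd w .
\end{equation}
Suppose that $|w|=|w'|$ and that $w$ is closer to $x$ than $w'$. By the reflection principle, $p_t(x,w)-p_t(x,w')$ is the Dirichlet heat kernel of a half-ball, so it is non-negative. Hence, on each sphere centered at $0$, the superlevel sets of $k(x,\cdot)$ are caps centered in the direction of $x$. The same holds for $y$.

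Two caps of given areas have the smallest intersection when their centers are opposite. Integrating over levels and spheres, we see that \eqref{e:overlap} does not increase if we replace $y$ by $|y|e_1$ and $x$ by $-|x|e_1$. For $w_1\le0$, property \eqref{e:mon} gives
\[
k(|y|e_1,w)\ge k(re_1,w),\qquad k(-|x|e_1,w)\ge k(|x|e_1,w)\ge k(re_1,w).
\]
The symmetric bounds hold for $w_1\ge0$. So \eqref{e:overlap} is at least $2\int_{B\cap\{w_1<0\}}q(w)k(re_1,w)\dd w$. By the reflection principle, this is the right-hand side of \eqref{e:sym2}.

\subsection{Proofs of Lemmas \ref{l:dynkin} and \ref{l:escape}}

In both lemmas we may take $s=0$ and fix a starting point $x$.

For Lemma \ref{l:dynkin}, put $y(t):=Q_{0,t}g(x)$. Since $g\ge0$, we have $Q_{t,t+h}g\ge K_hg=g-\int_0^hK_{t'}F\dd t'$. Therefore
\[
y(t+h)-y(t)\ge-\int_0^hQ_{0,t}K_{t'}F(x)\dd t' .
\]
So $y(t)+\|F\|_\infty t$ is non-decreasing. Since $K_{t'}F\to F$ boundedly and pointwise as $t'\to0$, we also get $y'(t)\ge-Q_{0,t}F(x)$ wherever $y'$ exists. The increment of a non-decreasing function is at least the integral of its derivative, and the lemma follows.

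For Lemma \ref{l:escape}, put $y:=Q_{0,h}\rho(x)$. Since $\frac12\Delta\rho=-d$, Lemma \ref{l:dynkin} gives $Q_{0,t}\rho(x)\le y+dh$ for $t\le h$. Let $a:=h^{-1/2}\ge1$ and $g:=a\rho-1+e^{-a\rho}$. Then $0\le g\le a\rho$, $g=G(-\frac12\Delta g)$, and
\[
\tfrac12\Delta g=2a^2(1-\rho)e^{-a\rho}-da(1-e^{-a\rho})\ge2a^2-4a^3\rho-da .
\]
By Lemma \ref{l:dynkin},
\[
ay\ge Q_{0,h}g(x)\ge h\big(2a^2-4a^3(y+dh)-da\big)=2-4ay-5adh .
\]
Hence $y\ge\frac25\sqrt h-dh$.

\subsection{Proof of Theorem \ref{t:rate}}

{\bf The zero of $N$}.
By reflection, $\Phi_\lambda(x)=\E_x[e^{\lambda\tau};\,\tau<\sigma]$ for $x\in B^+$. The function $N$ is continuous by the boundary Schauder estimates. For $\lambda'>\lambda$, the functions $1-\Phi_0$ and $\Phi_{\lambda'}-\Phi_\lambda$ are positive and superharmonic in $B^+$, and they vanish at $e_1$. By Hopf's lemma, $N(0)>0$ and $N$ is strictly decreasing.

Let $\phi$ be the Neumann eigenfunction for $\lambda_{\mathrm N}$ with boundary values $z_1$. In $B^+$,
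\[
\Phi_{\lambda_{\mathrm N}}(x)-\phi(x)=\E_x\big[e^{\lambda_{\mathrm N}\tau}(1-W_1(\tau));\,\tau<\sigma\big].
\]
This function is also positive and superharmonic, and it vanishes at $e_1$. Hence $N(\lambda_{\mathrm N})<\partial_1\phi(e_1)=0$. This proves the first assertion.

{\bf The decay rate}.
If $\lambda<\gamma_d<\lambda'$, then $\Phi_\lambda(re_1)<1<\Phi_{\lambda'}(re_1)$ for $r$ close to $1$. So there are numbers $\gamma(r)\to\gamma_d$ such that $\Phi:=\Phi_{\gamma(r)}$ satisfies $\Phi(\pm re_1)=\pm1$. The process $\Phi(Z^r(t))$ does not jump at resets, so $e^{\gamma(r)t}\Phi(Z^r(t))$ is a martingale. Stopping it at $\zeta_r$ gives
\begin{equation} \label{e:mart}
\E\big[\Phi(Z^r(t));\,\zeta_r>t\big]=e^{-\gamma(r)t}.
\end{equation}
For $x\in B^+$, optional stopping for $W_1$ gives $x_1\le\PP_x(\tau<\sigma)\le\Phi(x)$. Also $\PP_x(\sigma>1)\le x_1$. So the probability that $Z^r$, started at $x$, avoids $\{x_1=0\}$ for one unit of time is at most
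\[
\PP_x(\tau<\sigma)+\PP_x(\sigma>1)\le2\Phi(x).
\]
Together with \eqref{e:mart}, this yields
\[
\|\Phi\|_\infty^{-1}e^{-\gamma(r)t}\le\PP(\zeta_r>t)\le2e^{-\gamma(r)(t-1)}.
\]
The norms $\|\Phi\|_\infty$ stay bounded as $r\uparrow1$. By Theorem \ref{t:ball}, we get the upper bound in \eqref{e:rate}, and also $\Theta_B(t)\ge ce^{-\gamma_dt}$ with some $c>0$. By \eqref{e:sub}, $\Theta_B(t)^n\ge ce^{-n\gamma_dt}$ for all $n$, so we may take $c=1$. Finally, $\gap Q\ge\gamma_d$ by \eqref{e:rate}, and $\gap Q^r\le\gamma(r)$ by \eqref{e:lower}.

{\bf Large dimensions}.
We have $N(0)=\lim_{r\uparrow1}\PP_{re_1}(\sigma<\tau)/(1-r)$ and $\PP_{re_1}(\sigma<\tau)=2\PP_{re_1}(W_1(\tau)<0)$. The first coordinate of a uniform point on the sphere has density $c_d(1-s^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. By Poisson's formula,
\[
N(0)=4c_d\int_0^1(2+2s)^{-d/2}(1-s^2)^{(d-3)/2}\dd s\sim\frac{8c_d}d\,2^{-d/2}.
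\]
Next,
\[
N(0)-N(\lambda)=\lim_{r\uparrow1}\frac{\E_{re_1}[e^{\lambda\tau}-1;\,\tau<\sigma]}{1-r}.
\]
Here $\theta=\rho/d$, and Kac's moment formula gives $\E_x\tau^n\le n!\,d^{1-n}\theta(x)$. For a lower bound, use $e^{\lambda\tau}-1\ge\lambda\tau$ and apply the Cauchy--Schwarz inequality to $\E[\tau;\,\sigma<\tau]$. For an upper bound, sum the moments. We obtain
\[
\frac{2\lambda}d\Big(1-\sqrt{N(0)}\Big)\le N(0)-N(\lambda)\le\frac{2\lambda}{d-\lambda},
\]
where the second inequality requires $\lambda<d$. At $\lambda=\gamma_d$, the first inequality shows that $\gamma_d\to0$. The two together then give $\gamma_d\sim dN(0)/2\sim\sqrt{8d/\pi}\,2^{-d/2}$.

\subsection{Proof of Corollary \ref{c:obl}}

Brownian motion reflected in the direction $-b$ is a Markov process in $\overline B$, see \cite{LS84}. Its modulus is a Bessel process reflected at $1$, so at each fixed time it lies in $B$ a.s. It therefore defines a homogeneous extension $Q$. By It\^o's formula, $Q_tw=e^{-\lambda t}w$. The diameter of the range of $Q_tw$ is at most $\delta_Q(t)$ times that of $w$. So $e^{-t\operatorname{Re}\lambda}\le\Theta_B(t)$, and \eqref{e:rate} gives $\operatorname{Re}\lambda\ge\gamma_d$.

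For sharpness, let $s_n(a):=\tanh(na)$ and $w_{n,\lambda}(x):=\E_x[e^{\lambda\tau}s_n(W_1(\tau))]$. These functions are smooth in $\overline B$. As $n\to\infty$, they converge boundedly to $\Phi_\lambda$, and their boundary values converge smoothly near $e_1$. Hence $\partial_1w_{n,\lambda}(e_1)\to N(\lambda)$. By continuity in $\lambda$, there are $\lambda_n\to\gamma_d$ such that $w:=w_{n,\lambda_n}$ has zero normal derivative at $e_1$. Since $w$ is odd in $x_1$, the same holds at $-e_1$.

By axial symmetry, the normal derivative of $w$ is a smooth function of $z_1\in[-1,1]$. It thus has the form $(1-z_1^2)\,l(z_1)$ with $l$ smooth. The derivative of $w$ along the tangent field $e_1-z_1z$ is $(1-z_1^2)s_n'(z_1)$. So the smooth field
\[
b(z):=z-\frac{l(z_1)}{s_n'(z_1)}\,(e_1-z_1z)
\]
satisfies $b(z)\cdot z=1$ and $b\cdot\nabla w=0$.

\subsection{Proof of Example \ref{x:disk}}

Let $k=\sqrt{2\lambda}$. In polar coordinates,
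\[
\Phi_\lambda(r,\vartheta)=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\,\frac{J_{2j+1}(kr)}{J_{2j+1}(k)}\cos(2j+1)\vartheta,\qquad\Phi_0(re_1)=\frac4\pi\arctan r .
\]
Thus $N(0)=2/\pi$. The function $\Phi_\lambda-\Phi_0$ is in $C^1(\overline B)$. By the identity $kJ_n'(k)=nJ_n(k)-kJ_{n+1}(k)$, its normal derivative has an absolutely convergent Fourier series, whose value at $e_1$ is $-4/\pi$ times the left-hand side of \eqref{e:bessel}. This proves the first claim.

By Wald's identity, $\E\zeta_r=\E_{re_1}(\tau\wedge\sigma)/\PP_{re_1}(\sigma<\tau)$. The denominator is asymptotic to $\frac2\pi(1-r)$. Optional stopping for $W_1(t)^2-t$ shows that the numerator is $h(re_1)-r^2$, where $h$ is harmonic in $B$ with boundary values $z_1|z_1|$. By Poisson's formula,
\[
\partial_1h(e_1)=\frac1{2\pi}\int_0^{2\pi}\frac{1-\cos\vartheta\,|\cos\vartheta|}{1-\cos\vartheta}\dd\vartheta=\frac4\pi .
\]
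Hence $\E\zeta_r\to(2-\frac4\pi)\frac\pi2=\pi-2$. By Theorem \ref{t:ball}, \eqref{e:lower}, \eqref{e:rate} and dominated convergence, this limit is $\int_0^\infty\Theta_B(t)\dd t$. The bound on rewards follows. By \eqref{e:lower}, it is approached by the antipodal rules with $f=1_{B^+}$ and $x=-y=re_1$.

\section{Proofs of the results for general domains} \label{s:pgen}

Fix a closed ball $A_0\subset D$ and a non-zero continuous function $F:D\to[0,1]$ supported in $A_0$. We use the standard fact that Condition \ref{cond:S} is equivalent to the existence of a constant $C_0$ with
\begin{equation} \label{e:G}
\theta\le C_0\,GF\quad\text{in }D.
\end{equation}
Indeed, by the symmetry of the Green function, \eqref{e:G} gives $\int_Dw\le C_0\int_DFw$ for every Green potential $w$. Every positive superharmonic function is locally integrable and is an increasing limit of potentials, so it is integrable. Conversely, if $\theta(x_n)\ge2^nGF(x_n)$, then $\sum_nG(\cdot,x_n)/\theta(x_n)$ has a finite integral against $F$. It is therefore superharmonic, and it is not integrable.

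\subsection{Proof of Theorem \ref{t:dich}}

{\bf Uniform mixing}.
Assume \eqref{e:G}, and apply Lemma \ref{l:dynkin} to $g:=G(C_0F-1)\ge0$. With $t_0:=\|g\|_\infty+1$, we obtain
\[
C_0\int_0^{t_0}Q_{0,s}(x,A_0)\dd s\ge t_0-\|g\|_\infty=1
\]
for every extension and every $x$. Put $t_1:=t_0+1$. We have $Q_{0,t_1}\ge Q_{0,s}K_{t_1-s}$, and the heat kernel is bounded below on $[1,t_1]\times A_0\times A_0$. Averaging over $s\in[0,t_0]$ gives
\begin{equation} \label{e:doeblin}
Q_{0,t_1}(x,\mathrm dw)\ge c\,1_{A_0}(w)\dd w,
\end{equation}
with $c>0$ depending only on $D$. So $\Theta_D(t_1)<1$, and part (a) follows from \eqref{e:sub}.

{\bf Construction of the rule}.
Now let $D$ be Lipschitz, and suppose that \eqref{e:G} fails. Then there are points $x_n\to\xi\in\partial D$ with $GF(x_n)/\theta(x_n)\to0$. Let $\omega_x$ be the harmonic measure, and put $S(r):=\{z\in\partial D\,|\,|z-\xi|<r\}$. We have $\omega_x(S(r))>0$. Since $d\ge2$, we also have $\omega_x(S(r))\to0$ as $r\to0$.

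The boundary Harnack principle \cite[Ch.~III]{B95} states that two positive harmonic functions in a Lipschitz domain, which vanish continuously on a boundary neighborhood of $\xi$, have a bounded ratio near $\xi$. We apply it to $GF$ and $x\mapsto\omega_x(\partial D\setminus S(r))$. For each fixed small $r$, it gives
\begin{equation} \label{e:trap}
\frac{\omega_{x_n}(\partial D\setminus S(r))}{\theta(x_n)}\to0 .
\end{equation}

Fix $y_0\in D$ and a small $r_1>0$. Given $r_k$, put $a_k:=\omega_{y_0}(S(r_k))$. By \eqref{e:trap}, there is $y_k\notin\{y_0,\dots,y_{k-1}\}$ with $\omega_{y_k}(\partial D\setminus S(r_k))<a_k\theta(y_k)$. Choose $r_{k+1}<r_k/2$ so small that $E_k:=S(r_k)\setminus S(r_{k+1})$ satisfies
\begin{equation} \label{e:Ek}
\omega_{y_0}(E_k)\ge a_k/2,\qquad\omega_{y_k}(\partial D\setminus E_k)\le a_k\theta(y_k).
\end{equation}
Let $E_0$ be the rest of $\partial D$. The rule resets the process from $E_k$ to $y_k$, for every $k\ge0$.

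{\bf Non-explosion}.
Put $Y_n:=Z(T_n)$. On the event $\sum_n\theta(Y_n)<\infty$, the chain visits $y_0$ finitely often. By \eqref{e:Ek}, on this event $\sum_n\PP(Y_{n+1}\ne Y_n\,|\,Y_n)<\infty$. By the conditional Borel--Cantelli lemma, the chain is then a.s. eventually constant, which makes the first sum infinite. Hence $\sum_n\theta(Y_n)=\infty$ a.s.

Choose $t_*$ with $K_{t_*}1\le1/2$. Then $\E_x(\tau-t_*)_+=GK_{t_*}1(x)\le\theta(x)/2$, that is,
\begin{equation} \label{e:trunc}
\E_x\tau\le2\,\E_x(\tau\wedge t_*).
\end{equation}
So the bounded variables $(T_{n+1}-T_n)\wedge t_*$ have conditional means with an infinite sum. By the same lemma, $T_n\to\infty$ a.s.

{\bf Absence of a stationary distribution}.
By Wald's identity and \eqref{e:Ek}, the process started at $y_k$, $k\ge1$, needs mean time at least $1/a_k$ to be reset to another point. So the time between two resets to $y_0$, which may be infinite, has mean at least $\sum_k\omega_{y_0}(E_k)/a_k=\infty$. Let $n(T)$ be the number of resets to $y_0$ up to time $T$. The elementary renewal theorem gives $\E_xn(T)=o(T)$.

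For a compact $A\subset D$, we have $c_A:=\inf_{y\in A}\PP_y(\tau\le1,\,W(\tau)\in E_0)>0$. By the Markov property,
\[
c_A\int_0^T\PP_x(Z(t)\in A)\dd t\le\int_0^T\E_x\big(n(t+1)-n(t)\big)\dd t\le\E_xn(T+1).
\]
This proves \eqref{e:null}. A stationary distribution would vanish on all compact subsets of $D$, so none exists. Hence $\delta_Q\equiv1$ for this rule, and $\Theta_D\equiv1$.

\subsection{Proof of Example \ref{x:poly}}

It suffices to check \eqref{e:G} near each boundary point. Place that point at $0\in\mathbb C$, and let $\vartheta$ be the interior angle there, with $\vartheta=\pi$ on a side. After a rotation, the map $w=z^{\pi/\vartheta}$ takes a neighborhood of the point in $D$ to a half-disk. In the variable $w$, the function $GF$ is positive, harmonic, and zero on the real axis. So it is comparable to $\operatorname{Im}w$ near $0$. The function $\theta$ vanishes on the real axis and satisfies $-\Delta\theta=c|w|^{2\vartheta/\pi-2}$ with $c>0$.

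If $\vartheta>\pi/2$, the right-hand side is in $L^q$ for some $q>2$. Then $\theta$ is $C^1$ up to the real axis, and $\theta\le C\operatorname{Im}w$ near $0$. If $\vartheta\le\pi/2$, we bound $\theta$ below by the Green potential of the right-hand side in the half-disk. Fatou's lemma gives, for small $\varepsilon>0$,
\[
\liminf_{s\downarrow0}\frac{\theta(is)}s\ge c'\int_{|w|<\varepsilon,\ \operatorname{Im}w>0}\frac{\operatorname{Im}w}{|w|^2}\,|w|^{2\vartheta/\pi-2}\dd w=\infty ,
\]
where the integral is with respect to area. So \eqref{e:G} fails.

\subsection{Proof of Theorem \ref{t:hjb}}

We use policy iteration, a standard method in ergodic control. Estimate \eqref{e:doeblin} supplies the bounds that it needs. The constants $C,c$ below depend only on $D$ and $\|\mu\|_\infty$, and we put $\Lambda:=\|f\|_\infty+\kappa$. The first two steps do not use Condition \ref{cond:S}.

{\bf Moments of the reward}.
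Let $\Sigma(t):=\sum_{T_n\le t}\nu\theta(Z(T_n-))$. Without drift, the $n$-th term is the conditional mean of $T_{n+1}-T_n$ given the past strictly before $T_n$. So, for every bounded stopping time $S$,
\[
\E\big(\Sigma(S+1)-\Sigma(S)\,\big|\,\mathcal F_S\big)=\E\Big(\sum_{S<T_n\le S+1}(T_{n+1}-T_n)\,\Big|\,\mathcal F_S\Big)\le1+\|\theta\|_\infty .
\]
The jumps of $\Sigma$ are at most $\|\theta\|_\infty$. The energy inequality for increasing processes \cite[Ch.~VI]{DM82} then bounds the $k$-th conditional moment of $\Sigma(t+1)-\Sigma(t)$, given $\mathcal F_t$, by $k!(1+2\|\theta\|_\infty)^k$. We now apply Girsanov's theorem on $[t,t+1]$, the Cauchy--Schwarz inequality and \eqref{cond:P}. For every control, they give
\begin{equation} \label{e:mom}
\E\sup_{0\le s\le1}|R(t+s)-R(t)|^2\le C\Lambda^2 .
\end{equation}

{\bf It\^o decomposition}.
Let $V$ be bounded, belong to $W^{2,q}_{\mathrm{loc}}$ for all $q<\infty$, and satisfy the boundary condition in \eqref{e:HJB}. Let $\alpha\in\R$. Suppose that, under some control, the process
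\[
\varepsilon(t):=\big(\tfrac12\Delta V+\mu\cdot\nabla V+f-\alpha\big)(Z(t),u(t))
\]
is a.e. non-negative or a.e. non-positive. Then
\begin{equation} \label{e:ito}
V(Z(t))+R(t)-\alpha t-\int_0^t\varepsilon(s)\dd s\quad\text{is a martingale.}
\end{equation}
To see this, apply the It\^o--Krylov formula to one excursion, stopped on leaving a relatively compact subdomain. Let the subdomain increase to $D$, using bounded convergence for $V$ and monotone convergence for $\varepsilon$. By Girsanov's theorem, the boundary condition holds along the controlled paths. So the jump of $V(Z)+R$ at $T_n$ is $V(Z(T_n))-\nu V(Z(T_n-))$, which has conditional mean zero. This proves \eqref{e:ito} up to each time $T_n$. By \eqref{e:mom}, we may let $n\to\infty$.

{\bf A fixed stationary Markov control}.
Assume Condition \ref{cond:S}. For a Borel map $\eta:D\to U$, let $Q^\eta$ be the semigroup of the strong Markov process with control $\eta(Z)$. Let $Q$ be the semigroup without drift. By Girsanov's theorem, the Cauchy--Schwarz inequality and \eqref{e:doeblin},
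\[
Q^\eta_{t_1}(x,A_0)\ge e^{-\|\mu\|_\infty^2t_1}\,Q_{t_1}(x,A_0)^2\ge c .
\]
The density at time $1$ of a killed Brownian motion with bounded drift is bounded below on compact subsets of $D\times D$, uniformly over drifts with a given bound \cite{A68}. Hence, for every compact $A\subset D$,
\begin{equation} \label{e:minor}
Q^\eta_{t_1+1}(x,\mathrm dw)\ge c_A1_A(w)\dd w,
\end{equation}
with $c_A>0$ independent of $x$, $\eta$ and $\nu$. So $Q^\eta$ has a stationary distribution $\Pi_\eta$, and $\|Q^\eta_t(x,\cdot)-\Pi_\eta\|_{\mathrm{TV}}\le Ce^{-ct}$.

By stationarity, $\E_{\Pi_\eta}R(t)=\alpha_\eta t$ for a constant $\alpha_\eta$. By \eqref{e:mom} and the Markov property,
\[
|\E_x(R(t+s)-R(t))-\alpha_\eta s|\le C\Lambda e^{-ct},\qquad0\le s\le1 .
\]
Hence $V_\eta(x):=\lim_{t\to\infty}(\E_xR(t)-\alpha_\eta t)$ exists uniformly in $x$, and
\begin{equation} \label{e:Vb}
|\alpha_\eta|+\|V_\eta\|_\infty\le C\Lambda .
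\end{equation}
The strong Markov property at $T_1$ gives
\[
V_\eta(x)=\E_x\Big[\int_0^{T_1}\big(f(Z,\eta(Z))-\alpha_\eta\big)\dd t+(\nu V_\eta-P)(Z(T_1-))\Big].
\]
By interior elliptic regularity, $V_\eta\in W^{2,q}_{\mathrm{loc}}$ for all $q<\infty$, with bounds independent of $\eta$, and
\[
\tfrac12\Delta V_\eta+\mu(x,\eta(x))\cdot\nabla V_\eta+f(x,\eta(x))=\alpha_\eta\quad\text{a.e.}
\]

The relative entropy of the law of the first excursion without drift, with respect to its law with drift, is at most $\frac12\|\mu\|_\infty^2\theta(x)$. By Pinsker's inequality, the total variation distance between these laws is at most $C\sqrt{\theta(x)}$. Inequality \eqref{e:trunc} also holds with drift, for a larger $t_*$. So $\E_xT_1\le C\sqrt{\theta(x)}$, and
\begin{equation} \label{e:bd}
\big|V_\eta(x)-\E_x(\nu V_\eta-P)(W(\tau))\big|\le C\Lambda\sqrt{\theta(x)} .
\end{equation}
By martingale convergence, as $t\uparrow\tau$, we have $\theta(W(t))\to0$, and the harmonic extension of a bounded Borel function converges along $W$ to its value at $W(\tau)$. Thus \eqref{e:bd} implies that $V_\eta$ satisfies the boundary condition.

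{\bf Policy iteration}.
Start from any Borel map $\eta_0$, and write $V_n,\alpha_n,\Pi_n$ for the objects associated with $\eta_n$. Let $\eta_{n+1}(x)$ be a Borel maximizer in $H(x,\nabla V_n(x))$, which exists by the measurable maximum theorem. Then
\[
\varepsilon_n:=\tfrac12\Delta V_n+H(x,\nabla V_n)-\alpha_n\ge0\quad\text{a.e.}
\]
Apply \eqref{e:ito} to $V_n$ under the control $\eta_{n+1}(Z)$, with initial law $\Pi_{n+1}$. This gives
\[
\alpha_{n+1}-\alpha_n=\int_D\varepsilon_n\dd\Pi_{n+1}.
\]
So $\alpha_n$ increases to a limit $\alpha$, which is finite by \eqref{e:Vb}. By \eqref{e:minor}, $\varepsilon_n\to0$ in $L^1_{\mathrm{loc}}(D)$.

A subsequence of $V_n$ converges to a function $V$, in $C^1_{\mathrm{loc}}$ and weakly in each $W^{2,q}_{\mathrm{loc}}$. The pair $(\alpha,V)$ satisfies the first line of \eqref{e:HJB} and the bound \eqref{e:Vb}. By bounded convergence it also satisfies \eqref{e:bd}, and hence the boundary condition.

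{\bf Optimality and uniqueness}.
Let $(\alpha,V)$ be any solution. By \eqref{e:ito}, the process $X(t):=V(Z(t))+R(t)-\alpha t$ is a supermartingale under every control, and a martingale under $\eta^*(Z)$. Taking expectations gives the finite-horizon bound. By \eqref{e:mom}, the strong law for martingales and the Borel--Cantelli lemma, $\limsup_{T\to\infty}X(T)/T\le0$ a.s. In the martingale case $X(T)/T\to0$ a.s. This proves optimality, and shows that $\alpha$ is unique.

Let $(\alpha,\widetilde V)$ be another solution. Under $\eta^*(Z)$, the process $(\widetilde V-V)(Z(t))$ is a bounded supermartingale. Letting $t\to\infty$ gives $\widetilde V-V\ge\int(\widetilde V-V)\dd\Pi_{\eta^*}$ everywhere in $D$. The measure $\Pi_{\eta^*}$ has full support by \eqref{e:minor}, so the continuous function $\widetilde V-V$ is constant. This completes the proof of part (a).

{\bf Non-existence}.
Take the rule from Theorem \ref{t:dich}(b), with $\mu=0$ and $P=0$, and fix $x\in D$. Suppose that \eqref{e:HJB} has a solution for $f=1_A$, for every Borel set $A\subset D$. By \eqref{e:ito}, the probability measures $\frac1n\int_0^n\PP_x(Z(t)\in\cdot)\dd t$ then converge on every Borel set. By the Vitali--Hahn--Saks theorem, their limit is a probability measure on $D$. By \eqref{e:null}, it vanishes on every compact set. This contradiction proves part (b).

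\begin{thebibliography}{99}

\bibitem{A94} H. Aikawa, Integrability of superharmonic functions and subharmonic functions, {\it Proc. Amer. Math. Soc.} 120 (1994).

\bibitem{AC13} B. Andrews and J. Clutterbuck, Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue, {\it Anal. PDE} 6 (2013).

\bibitem{AKK16} W. Arendt, S. Kunkel and M. Kunze, Diffusion with nonlocal boundary conditions, {\it J. Funct. Anal.} 270 (2016).

\bibitem{A68} D.G. Aronson, Non-negative solutions of linear parabolic equations, {\it Ann. Scuola Norm. Sup. Pisa} 22 (1968).

\bibitem{B95} R.F. Bass, {\it Probabilistic Techniques in Analysis}, Springer, 1995.

\bibitem{BP07} I. Ben-Ari and R.G. Pinsky, Spectral analysis of a family of second-order elliptic operators with nonlocal boundary condition indexed by a probability measure, {\it J. Funct. Anal.} 251 (2007).

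\bibitem{BP09} I. Ben-Ari and R.G. Pinsky, Ergodic behavior of diffusions with random jumps from the boundary, {\it Stochastic Process. Appl.} 119 (2009).

\bibitem{BCMR17} K. Burdzy, Z.-Q. Chen, D. Marshall and K. Ramanan, Obliquely reflected Brownian motion in nonsmooth planar domains, {\it Ann. Probab.} 45 (2017).

\bibitem{DRR21} B. De Bruyne, J. Randon-Furling and S. Redner, Optimization and growth in first-passage resetting, {\it J. Stat. Mech.} (2021).

\bibitem{DM82} C. Dellacherie and P.-A. Meyer, {\it Probabilities and Potential B}, North-Holland, 1982.

\bibitem{D76} F. Dunlop, Correlation inequalities for multicomponent rotators, {\it Comm. Math. Phys.} 49 (1976).

\bibitem{GK02} I. Grigorescu and M. Kang, Brownian motion on the figure eight, {\it J. Theoret. Probab.} 15 (2002).

\bibitem{GK} I. Grigorescu and M. Kang, The Doeblin condition for a class of diffusions with jumps, preprint.

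\bibitem{KR80} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, {\it J. Multivariate Anal.} 10 (1980).

\bibitem{KW11} M. Kolb and A. W\"ubker, On the spectral gap of Brownian motion with jump boundary, {\it Electron. J. Probab.} 16 (2011).

\bibitem{KLPT21} D. Krej\v{c}i\v{r}\'ik, V. Lotoreichik, K. Pankrashkin and M. Tu\v{s}ek, Spectral analysis of the multi-dimensional diffusion operator with random jumps from the boundary, arXiv:2006.14392.

\bibitem{LLR08} Y.J. Leung, W.V. Li and Rakesh, Spectral analysis of Brownian motion with jump boundary, {\it Proc. Amer. Math. Soc.} 136 (2008).

\bibitem{LS84} P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, {\it Comm. Pure Appl. Math.} 37 (1984).

\bibitem{MS89} F.-Y. Maeda and N. Suzuki, The integrability of superharmonic functions on Lipschitz domains, {\it Bull. London Math. Soc.} 21 (1989).

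\bibitem{N26} S.E. Nikitin, Diffusions with resetting boundaries: ergodic control and renewal optimization, arXiv:2606.22990.

\bibitem{V11} D. Villemonais, Interacting particle systems and Yaglom limit approximation of diffusions with unbounded drift, {\it Electron. J. Probab.} 16 (2011).

\end{thebibliography}

\end{document}
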